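# Data-driven reconstruction of integer inputs beyond minimum phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of integer-valued inputs of a minimal linear system from noisy outputs. The estimator is built from noise-free, persistently exciting I/O data, and neither the initial state nor a bound on the input is known. For real inputs, stable estimation requires all invariant zeros to lie inside the unit circle. For integer inputs, the obstruction is shown to be arithmetic. Under square-summable noise, a stable estimator exists if and only if the system is left invertible with the chosen delay and has no *Pisot zero*. Two further results treat small independent sub-Gaussian noise of level $\sigma$, for systems that are left invertible with that delay. If the system is rational and no zero is a nonzero algebraic integer, the asymptotic error probability is at most $e^{-c/\sigma^2}$. For the other rational systems, every estimator has worst-case error probability one. For almost every system, minimum phase or not, the asymptotic mean-square error is at most $e^{-c/\sigma^2}$.

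## I. INTRODUCTION

Many unmeasured inputs are counts, such as the number of people in a building or of machines that are running. Shi, Lian and Jones [1] constructed unknown input estimators (UIEs) from historical data through Willems' fundamental lemma [2], and used them to infer occupancy from CO2 measurements. They left open which systems admit a stable UIE.

For real inputs, the answer is now known. Breukelman, Shinohara, Lee and Sandberg [3] gave a data-driven estimator that converges exactly when all invariant zeros are stable. No estimator can do better, since any other zero hides a non-decaying input from the output. Zeros outside the unit circle have been handled approximately by extra delay [4], and exactly for periodic signals [5].

Discrete inputs have been studied mainly over a fixed finite alphabet. Examples are sequence estimation in communications [6] and the invertibility of quantized systems, where Dubbini and coauthors used number theory and obtained results for almost all parameters [7], [8]. Geiger and Kubin [9] considered the noise-free invertibility of filters on countable alphabets.

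This work answers the existence question of [1] for integer inputs of arbitrary size. A single integer least-squares estimator is used, whose delay is only that required by left invertibility.

- Theorem 1 characterizes all minimal systems that admit a stable UIE under square-summable noise.
- Theorem 2 gives a complete dichotomy for left-invertible rational systems under small persistent random noise.
- Theorem 3 gives exact recovery under small bounded noise, and a mean-square bound under small random noise, for almost every left-invertible system.

The bounds do not depend on the input, so they hold uniformly over all finite integer alphabets. The impossibility statements concern the full class of integer inputs.

The proof of Theorem 1 adapts Pisot's determinant argument [10], [11], and that of Theorem 3 adapts the Erdős–Kahane counting argument (see [12]). The decomposition into error events follows Forney [6]. Theorem 2 uses a renewal argument in place of the usual union bound over these events.

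Section II states the problem, and Section III gives the estimator and the existence theorem. Sections IV and V treat persistent noise. Examples follow in Section VI and conclusions in Section VII.

**Notations:** $|\cdot|$ is the Euclidean norm, $M^\dagger$ the Moore–Penrose inverse, and $s_{i:j}$ the stacked vector of $s_i,\dots,s_j$. Signals are zero at negative times, and $z$ is the unit delay. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the system and the window lengths. For an algebraic number $\alpha$, $\mathrm{Tr}=\sum_\iota\iota$ is the sum over the embeddings $\iota:\mathbb Q(\alpha)\to\mathbb C$, applied entrywise.

## II. PRELIMINARIES

Consider the controllable and observable system $\mathcal B(A,B,C,D)$,

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad \tilde y_t=y_t+v_t,$$

where $u_t\in\mathbb Z^{n_u}$ is unknown and $\tilde y_t\in\mathbb R^{n_y}$ is measured. The matrix $A$ may be unstable. The lag of the system is its observability index.

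We call $(\lambda,b)$ a *zero pair* if $b\in\mathbb C^{n_u}\setminus\{0\}$ and some $x$ satisfies $\lambda x=Ax+Bb$ and $Cx+Db=0$. Then $\lambda$ is an *invariant zero*, and the input $\lambda^tb$ produces zero output from the state $x$.

Fix $N_{init},N_{est}\ge1$, with $N_{init}$ at least the lag. Write

$$\ell:=N_{init},\qquad \nu:=N_{est}-1,\qquad L:=\ell+\nu+1 .$$

A noise-free trajectory $(u_{\mathbf d},y_{\mathbf d})$ is recorded offline, and $\mathfrak H_L(\cdot)$ denotes a Hankel matrix of depth $L$. The next assumption holds throughout.

**Assumption 1.** The matrix $\mathfrak H_{L+n_x}(u_{\mathbf d})$ has full row rank.

**Lemma 1** ([2]). *The columns of $[\mathfrak H_L(u_{\mathbf d});\mathfrak H_L(y_{\mathbf d})]$ span the space of all real $L$-step I/O trajectories.*

Let $U_p$ consist of the first $\ell$ block rows of $\mathfrak H_L(u_{\mathbf d})$, let $H_u$ be the next block row, and set $H:=[U_p;\mathfrak H_L(y_{\mathbf d})]$. The condition of [1],

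$$\mathrm{Null}(H)\subseteq\mathrm{Null}(H_u),\tag{1}$$

expresses left invertibility with delay $\nu$. By Lemma 1, it is a property of the system.

### A. Problem Statement and Inspiration

A *UIE* is any sequence of measurable maps $\tilde y_{0:t+\nu}\mapsto\hat u_t\in\mathbb R^{n_u}$. It is *stable* if $\hat u_t-u_t\to0$ for every $x_0$, every integer input and every square-summable $v$.

Consider $y_t=u_t-au_{t-1}$ with $a>1$. An estimation error stays hidden only if it nearly follows a geometric sequence of ratio $a$. An integer error can do so forever when $a=2$. When $a=3/2$, it eventually becomes odd and leaves a visible residual. The following definition separates these cases.

**Definition 1.** A *Pisot zero* consists of a nonzero algebraic integer $\alpha$ and a nonzero $b\in\mathbb Q(\alpha)^{n_u}$ such that $(\iota\alpha,\iota b)$ is a zero pair for every embedding $\iota$ with $|\iota\alpha|\ge1$.

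At least one such embedding exists, because the norm of $\alpha$ is a nonzero integer. Hence minimum-phase systems have no Pisot zero.

## III. DATA-DRIVEN INT-UIE

Set $\bar H:=[U_p;H_u;\mathfrak H_L(y_{\mathbf d})]$ and $\Pi:=I-\bar H\bar H^\dagger$. The *integer UIE* (int-UIE) selects the integer input that brings the observed windows closest to the span of the data.

**Algorithm 1 (int-UIE).**

1. Choose $N_{est}$ such that (1) holds, and compute $\Pi$.
2. When $\tilde y_{t+\nu}$ arrives, find a minimizer $\hat w$ of
$$\min_{w_0,\dots,w_t\in\mathbb Z^{n_u}}\ \sum_{s=0}^t\left|\Pi\begin{bmatrix}w_{s-\ell:s}\\ \tilde y_{s-\ell:s+\nu}\end{bmatrix}\right|^2.\tag{2}$$
3. Output $\hat u_t=\hat w_t$.

Define $R(z)=\sum_{j=0}^\ell R_jz^j$ and $\eta$ by

$$(Re)_t=\Pi\begin{bmatrix}e_{t-\ell:t}\\0\end{bmatrix},\qquad \eta_t=\Pi\begin{bmatrix}u_{t-\ell:t}\\ \tilde y_{t-\ell:t+\nu}\end{bmatrix}.$$

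With $e=w-u$, the cost in (2) equals $\sum_s|(Re)_s+\eta_s|^2$.

**Lemma 2.**

*(a) $\eta$ depends only on $x_0$ and $v$. It satisfies $|\eta_t|\le a_t+|v_{t-\ell:t+\nu}|$, where $a_t=K|x_0|$ for $t<\ell$ and $a_t=0$ otherwise.*

*(b) Condition (1) holds if and only if $R_0$ is injective.*

*(c) For $\lambda\ne0$ and $b\neq 0$, $(\lambda,b)$ is a zero pair if and only if $R(1/\lambda)b=0$.*

*Proof.* (a) The input and its zero-state response, extended by zeros, form a trajectory and are annihilated by $\Pi$. The free response is annihilated for $t\ge\ell$. Finally, $\|\Pi\|\le1$.

(b) We have $R_0b=0$ exactly when $Hg=0$ and $H_ug=b$ for some $g$.

(c) A zero pair gives a zero-output trajectory, so $R(1/\lambda)b=0$. Conversely, this equation gives a state trajectory with input $\lambda^tb$ and zero output for $0\le t\le\ell$. The states $x_1$ and $\lambda x_0$ then give the same $\ell$ outputs under the input $\lambda^{t+1}b$. Hence $x_1=\lambda x_0$. ∎

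Under (1), the cost in (2) is coercive by Lemma 2(b), so a minimizer exists.

For an integer sequence $e$, call $\xi_t:=e_{t-\ell:t-1}$ its *error state* and $r:=Re$ its *residual*. An *excursion* of length $k$ is an integer sequence $e_{0:k-1}$ for which $\xi_1,\dots,\xi_k$ are all nonzero. Define

$$f(k):=\min\Big\{\sum_{t<k}|r_t|^2:\ e\text{ is an excursion of length }k\Big\}.$$

This function is nondecreasing, and $f(1)>0$ under (1).

**Lemma 3.** *Let (1) hold. If $\hat u_t\ne u_t$, then for some $s\le t$ the sequence $(\hat w-u)_{s:t}$ is an excursion whose residual satisfies*

$$f(t+1-s)\le|r_{s:t}|^2\le4|\eta_{s:t}|^2.$$

*Proof.* Let $s\le t$ be the last time at which $e=\hat w-u$ has $\xi_s=0$. Replacing $e_{s:t}$ by zero leaves the earlier terms of (2) unchanged. Optimality therefore gives $|r_{s:t}+\eta_{s:t}|\le|\eta_{s:t}|$. ∎

### A. Existence of a Stable UIE

Under (1), set $\chi(z):=\det(R_0^\dagger R(z))$ and $F(z):=\mathrm{adj}(R_0^\dagger R(z))R_0^\dagger$. Then

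$$F(z)R(z)=\chi(z)I,\qquad\chi(0)=1.\tag{3}$$

Two classical facts are needed [11, Ch. I]. By Kronecker's criterion, $\sum p_tz^t$ is rational if $\det(p_{i+j})_{i,j=0}^k=0$ for all large $k$. By Fatou's lemma, a rational series with integer coefficients has a denominator $\psi\in\mathbb Z[z]$ with $\psi(0)=1$.

**Lemma 4.** *Let (1) hold. If $f$ is bounded, the system has a Pisot zero.*

*Proof.* The excursions of energy at most $\sup f$ form an infinite tree. It branches finitely because $R_0$ is injective. König's lemma gives an integer sequence $e$, not finitely supported, such that $r=Re$ is square-summable.

Let $p$ be a coordinate of $e$, and let $d=\deg\chi$. By (3), $\epsilon:=\chi p$ is square-summable, and hence $|p_t|\le K^{t+1}$. In $(p_{i+j})_{i,j=0}^k$, column operations with the coefficients of $\chi$ turn each column $j\ge d$ into $(\epsilon_{i+j})_i$. Hadamard's inequality gives

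$$\big|\det(p_{i+j})_{i,j=0}^k\big|\le K^{k+1}\prod_{j=d}^k\Big(\sum_{t\ge j}\epsilon_t^2\Big)^{1/2}.$$

The factors of the product tend to zero, so the right side tends to zero. The determinants are integers and thus eventually vanish. By the two facts above, $\psi e$ is finitely supported for some $\psi\in\mathbb Z[z]$ with $\psi(0)=1$.

Apply the irreducible factors of $\psi$ to $e$ one at a time. Let $e'$ be the last resulting sequence that is not finitely supported. Then $Re'$ is square-summable. Moreover, $e'$ eventually obeys the recurrence given by the minimal polynomial of a nonzero algebraic integer $\alpha$.

The trace form is nondegenerate, so $e'_t=\mathrm{Tr}(b\alpha^t)$ for large $t$, with $0\neq b\in\mathbb Q(\alpha)^{n_u}$. Therefore

$$(Re')_t=\sum_\iota R(1/\iota\alpha)\,\iota b\,(\iota\alpha)^t\longrightarrow0 .$$

The numbers $\iota\alpha$ are distinct, so inverting a Vandermonde matrix shows that each summand tends to zero. Thus $R(1/\iota\alpha)\iota b=0$ whenever $|\iota\alpha|\ge1$, and Lemma 2(c) applies. ∎

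**Theorem 1 (Existence).** *The following are equivalent.*

*(i) A stable UIE exists.*

*(ii) Condition (1) holds and the system has no Pisot zero.*

*(iii) Condition (1) holds and, for every $x_0$, integer input and square-summable $v$, the int-UIE gives $\hat u_t=u_t$ for all large $t$.*

*Proof.* (iii)⇒(i) is immediate.

(ii)⇒(iii). The sequence $\eta$ is square-summable. Choose $s_0$ with $4\sum_{j\ge s_0}|\eta_j|^2<f(1)$. By Lemma 3, an error at time $t$ requires $s<s_0$ and $f(t+1-s)\le4\sum_j|\eta_j|^2$. Lemma 4 gives $f(k)\to\infty$, so such times $t$ are bounded.

(i)⇒(ii). Suppose first that (1) fails. Since $\ell$ is at least the lag, some real input $\bar e_{0:\nu}$ with $\bar e_0\ne0$ has zero-state response $y_{0:\nu}=0$. By Dirichlet's approximation theorem, arbitrarily large multiples of $\bar e$ come arbitrarily close to integer vectors. Hence, for each $j$, there is an integer $e_{0:\nu}$ with $e_0\ne0$ whose response $y^e_{0:\nu}$ has norm at most $2^{-j}$.

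Divide time into blocks of length $\nu+1$. Given the earlier blocks, the choices $(u,v)=(e,0)$ and $(u,v)=(0,y^e)$ on block $j$ yield identical measurements through that block. For one of them, the estimate of the first input of the block errs by at least $1/2$. Making that choice in every block defeats the UIE with square-summable noise.

Suppose next that $(\alpha,b)$ is a Pisot zero. Scale $b$ so that its entries are algebraic integers. Then

$$e_t:=\mathrm{Tr}(b\alpha^t)=\sum_\iota\iota b\,(\iota\alpha)^t\tag{4}$$

is an integer sequence that is not eventually zero. Each summand with $|\iota\alpha|\ge1$ gives zero output from a suitable state.

For a summand with $\lambda=\iota\alpha$ inside the unit circle, split $A=\mathrm{diag}(A_s,A_u)$, where $A_u$ carries the eigenvalues of modulus at least one. Starting that part of the state at $(\lambda I-A_u)^{-1}B_u\iota b$ makes the output decay exponentially.

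Summing these states and taking the real part gives an $x_0$ for which the output $y$ of $e$ is square-summable. With $v=-y$, the measurements equal those of the zero trajectory. No UIE converges in both cases. ∎

## IV. PERSISTENT NOISE: RATIONAL SYSTEMS

Persistent noise keeps creating errors, and an unstable zero amplifies each of them. The question is whether the estimator recovers from them quickly enough.

**Assumption 2.** The $v_t$ are independent, and $\mathbb E\exp(|v_t|^2/\sigma^2)\le2$.

This covers Gaussian noise, with or without a small bias. Call the system *rational* if $\Pi$ has rational entries. This holds if the recorded data are rational, or if $A,B,C,D$ are.

**Theorem 2 (Dichotomy).** *Let the system be rational and let (1) hold.*

*(a) Suppose no invariant zero is a nonzero algebraic integer. Then there are $c,\sigma_0>0$ such that, under Assumption 2 with $\sigma\le\sigma_0$, the int-UIE satisfies, for every $x_0$,*

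$$\limsup_{t\to\infty}\ \sup_u\ \Pr(\hat u_t\ne u_t)\le e^{-c/\sigma^2}.$$

*(b) Otherwise, for every UIE and every noise law, including $v=0$,*

$$\sup_{x_0,u}\ \limsup_{t\to\infty}\ \Pr(\hat u_t\ne u_t)=1.$$

The idea of (a) is that a wrong error state must produce a nonzero residual after logarithmically many steps. Until then, its continuations are translates of those of the zero state. This bounds the total weight of the wrong states in terms of itself. The next two subsections make this precise.

### A. Lifetime of a Hidden Error

Let $N=\ell n_u$ and $h(\xi):=1+\log(1+|\xi|)$. A *step* appends an integer vector $e$ to an error state $\xi$ and drops the oldest entry. Its residual has the form $r=R_0e+R'\xi$. The step is *free* if $r=0$. Then $e=-R_0^\dagger R'\xi$, so the next state is $\Phi\xi$ for a fixed rational matrix $\Phi$.

For $\xi\in\mathbb Z^N\setminus\{0\}$, let $\tau(\xi)$ be the supremum of the number of consecutive free steps from $\xi$ through nonzero states.

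**Lemma 5.** *Under the hypotheses of Theorem 2(a), $\tau(\xi)\le K_1h(\xi)$ for a constant $K_1$.*

*Proof.* Suppose $k\ge N$ such steps are possible. Let $d$ be the dimension of the span of the vectors $\Phi^j\xi$, and write

$$X_j:=[\Phi^j\xi,\dots,\Phi^{j+d-1}\xi]=X_0S^j,$$

where $S$ is rational. Since $\Phi^N\xi\ne0$, $S$ has a nonzero eigenvalue $\alpha$.

The equation $(I-R_0R_0^\dagger)R'\xi'=0$ holds for each column $\xi'$ of $X_0$. It therefore holds for an eigenvector of $\Phi$ with eigenvalue $\alpha$ in their complex span. By the shift structure, this eigenvector is $(b,\alpha b,\dots,\alpha^{\ell-1}b)$ with $b\ne0$, and $R(1/\alpha)b=0$. So $\alpha$ is an invariant zero. It is algebraic, and by hypothesis it is not an algebraic integer.

Let $\Delta$ be a nonzero $d\times d$ minor of $X_0$, so that $|\Delta|\le(K|\xi|)^N$. For $j=k-N$, the matrix $X_j$ is integer. By Cramer's rule $\Delta S^j$ is integer, and so $\Delta\alpha^j$ is an algebraic integer.

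Some prime ideal $\mathfrak p$ of $\mathbb Q(\alpha)$ occurs in $\alpha$ with negative exponent. Hence $\mathfrak p^j$ divides $\Delta$, and taking norms gives $2^{k-N}\le|\Delta|^N$. ∎

### B. Weight of the Wrong States

Let Assumption 2 hold. Neighbouring values of $\eta$ share noise samples. To handle this, set $\beta=1/(4L^2\sigma^2)$, let $\mathcal F_t$ be generated by the $v_j$ with $j<t+\nu$, and define

$$W_t:=\exp\Big(4\beta\sum_{j\ge t}a_j^2+4\beta\sum_{j=t-\ell}^{t+\nu-1}(j-t+\ell+1)|v_j|^2\Big)\ge1 .$$

Lemma 2(a) gives $e^{2\beta|\eta_t|^2}W_{t+1}\le W_te^{4\beta L|v_{t+\nu}|^2}$. Jensen's inequality gives $\mathbb Ee^{4\beta L|v_j|^2}\le2^{1/L}$. Also, $W_t$ involves fewer than $L$ samples, and the weight of a sample decreases once it has entered. It follows that

$$\mathbb E[e^{2\beta|\eta_t|^2}W_{t+1}\mid\mathcal F_t]\le2W_t,\qquad\mathbb E[W_t\mid\mathcal F_s]\le2W_s\quad(s\le t).\tag{5}$$

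Likewise, $\mathbb EW_t$ is finite for all $t$ and at most $2$ for $t\ge\ell$.

Give a path of error states from time $s$ to time $t$ the cost $\sum_{j=s}^{t-1}(|r_j+\eta_j|^2-|\eta_j|^2)$. Let $V_{s,t}(\xi,\xi')$ be the least cost of a path from $\xi$ to $\xi'$, or $+\infty$ if there is none. Define $V^\circ_{s,t}$ in the same way, using only paths that are nonzero at times $s+1,\dots,t$. Set

$$\Lambda_{s,t}:=e^{-\beta(V_{s,t}-V_{s,t}(0,0))},\qquad\Lambda^\circ_{s,t}:=e^{-\beta(V^\circ_{s,t}-V_{s,t}(0,0))}.$$

Subtracting $V_{s,t}(0,0)$ discounts the errors that have already been corrected.

Let $P_k(\xi,\xi')$ be the least constant such that, almost surely for all $s$,

$$\mathbb E[\Lambda_{s,s+k}(\xi,\xi')W_{s+k}\mid\mathcal F_s]\le P_k(\xi,\xi')W_s .$$

Define $Q_k$ from $\Lambda^\circ$ in the same way. These are nonnegative matrices indexed by $\mathbb Z^N$, and $P_0=Q_0=I$.

**Lemma 6.** *The following hold entrywise.*

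*(a) $Q_k\le P_k$, $\ P_{j+k}\le P_jP_k$ and $Q_{j+k}\le Q_jQ_k$.*

*(b) $P_k(0,0)\le2$, and $P_k(0,\zeta)\le2\sum_{j=1}^kQ_j(0,\zeta)$ for $\zeta\ne0$.*

*(c) $P_1(\xi,\xi')\le2e^{-\beta|r|^2/2}$ for a step from $\xi$ to $\xi'$ with residual $r$.*

*(d) If $k$ free steps lead from $\xi$ to $\xi^*$, then $P_k(\xi,\xi^*+\zeta)=P_k(0,\zeta)$.*

*Proof.* Concatenating paths gives $V_{s,t}(0,0)\le V_{s,i}(0,0)+V_{i,t}(0,0)$. Splitting an optimal path at time $i$ therefore gives $\Lambda_{s,t}\le\Lambda_{s,i}\Lambda_{i,t}$, and similarly for $\Lambda^\circ$. The first factor is $\mathcal F_i$-measurable, and $\Lambda^\circ\le\Lambda$. This proves (a).

Splitting at the last visit to zero gives, for $\zeta\ne0$,

$$\Lambda_{s,t}(0,\zeta)\le\sum_{i=s}^{t-1}\Lambda^\circ_{i,t}(0,\zeta).\tag{6}$$

Together with $\Lambda_{s,t}(0,0)=1$ and (5), this proves (b).

For (c), use (5), $V_{s,s+1}(0,0)\le0$, and $|r+\eta|^2-|\eta|^2\ge|r|^2/2-2|\eta|^2$.

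For (d), subtracting the free path is a bijection between the two sets of paths, and it preserves residuals. ∎

All residuals lie in a fixed lattice $\Gamma$, because $R$ is rational. Put

$$\delta:=2\sum_{r\in\Gamma\setminus\{0\}}(1+|r|)e^{-\beta|r|^2/2}.$$

For small $\sigma$, we have $\delta\le e^{-c/\sigma^2}\le1$. Let $\mathbf 1$ denote the all-ones vector.

**Lemma 7.** *Under the hypotheses of Theorem 2(a) and for small $\sigma$, $\ \sum_{k\ge1}(Q_k\mathbf 1)(0)\le K\delta$.*

*Proof.* Since $R_0$ is injective, distinct steps from one state have distinct residuals. There is also a constant $M\ge1$ such that every step satisfies

$$1+|\xi'|\le M(1+|\xi|)(1+|r|).\tag{7}$$

Hence $h(\xi')\le Kh(\xi)(1+|r|)$, and Lemma 6(c) gives $Q_1h\le Kh$. If no free step leads from $\xi$ to a nonzero state, it gives the stronger bound

$$(Q_1h)(\xi)\le K\delta h(\xi).\tag{8}$$

In particular, (8) holds at $\xi=0$.

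Let $g_T:=\sum_{k=0}^TQ_k\mathbf 1$ and $K_0:=6(K_1+1)$. We prove by induction on $T$ that

$$g_T(\xi)\le K_0h(\xi)\qquad(\xi\ne0).\tag{9}$$

No constant below depends on $T$ or $\sigma$. The case $T=0$ is clear, so assume (9) for all smaller values of $T$.

*Paths from zero.* By (8) and the induction hypothesis,

$$\sum_{k=1}^T(Q_k\mathbf 1)(0)\le(Q_1g_{T-1})(0)\le K\delta.\tag{10}$$

For $k\le T$ and small $\sigma$, Lemma 6(b) then gives $\sum_{\zeta\ne0}P_k(0,\zeta)\le K\delta\le1$. Lemma 6(a)–(c) and (7) also give the crude bound

$$\sum_{\zeta\ne0}P_k(0,\zeta)(1+|\zeta|)\le2\sum_{j=1}^k\delta M(3M)^{j-1}\le\delta(3M)^k .$$

Combining these two bounds with $\log x\le k\log(3M)+x(3M)^{-k}$ yields

$$\sum_{\zeta\ne0}P_k(0,\zeta)h(\zeta)\le K\delta(1+k)\qquad(k\le T).\tag{11}$$

*Paths from $\xi\ne0$.* Let $\tau=\tau(\xi)$, and let $\xi^*$ be the state after $\tau$ free steps. By Lemma 6(b) and (d), $(Q_k\mathbf 1)(\xi)\le3$ for $k\le\min(\tau,T)$. With Lemma 5, this proves (9) if $T\le\tau$.

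Suppose $T>\tau$. Inequality (8) holds at $\xi^*$. Moreover, $h$ is subadditive and $h(\xi^*)\le h(\xi)+\tau\log M$. Lemma 6, (11) and Lemma 5 give

$$
\begin{aligned}
(Q_{\tau+1}h)(\xi)&\le2(Q_1h)(\xi^*)+\sum_{\zeta\ne0}P_\tau(0,\zeta)\,(Q_1h)(\xi^*+\zeta)\\
&\le K\delta\big(h(\xi^*)+1+\tau\big)\le K\delta h(\xi).
\end{aligned}
$$

For small $\sigma$, this is at most $h(\xi)/2$. Since $Q_{\tau+1}(\xi,0)=0$, the induction hypothesis gives

$$g_T(\xi)\le3(\tau+1)+(Q_{\tau+1}g_{T-\tau-1})(\xi)\le K_0h(\xi).$$

This proves (9). Hence (10) holds for every $T$. ∎

### C. Proof of Theorem 2

(a) If $\hat u_t\ne u_t$, the optimal path ends at some $\zeta\ne0$, and so $\Lambda_{0,t+1}(0,\zeta)\ge1$. By (6) and Markov's inequality,

$$\Pr(\hat u_t\ne u_t)\le\sum_{s=0}^t\mathbb E[W_s]\,(Q_{t+1-s}\mathbf 1)(0).$$

The right side does not depend on $u$. By Lemma 7, the terms with $s<\ell$ tend to zero, and the others sum to at most $K\delta$.

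(b) Let the invariant zero $\alpha$ be a nonzero algebraic integer. Since $R$ is rational, $R(1/\alpha)$ has a nonzero null vector $b\in\mathbb Q(\alpha)^{n_u}$, and every conjugate of $(\alpha,b)$ is a zero pair. The integer input (4) thus gives exactly zero output from some initial state. So do its multiples $e,2e,\dots,Je$.

All these inputs produce the same measurements. Whenever $e_t\ne0$, one of them is therefore identified with probability at most $1/J$. This happens infinitely often for some fixed multiple, and $J$ is arbitrary. ∎

**Remark 1.** The condition can be tested from rational data. Factor the greatest common divisor of the maximal minors of $R(z)$ into primitive irreducible integer polynomials. Case (b) occurs exactly when a nonconstant factor has constant term $\pm1$.

## V. PERSISTENT NOISE: ALMOST ALL SYSTEMS

Call a system *regular* if (1) holds and $f(k)\ge ck$ for some $c>0$ and all $k$. The next lemma is the reason why regularity is typical.

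**Lemma 8.** *Let $\chi$ be a real polynomial with $\chi(0)=1$, and put $\chi_\theta(z):=\chi(\theta z)$. For every $\theta>0$ outside a set of Hausdorff dimension zero, there is $c_\theta>0$ such that*

$$\sum_{t<k}(\chi_\theta e)_t^2\ \ge\ c_\theta\,\#\{t<k:e_t\ne0\}$$

*for all $k$ and all scalar integer sequences $e$.*

*Proof.* Write $\chi(z)=\prod_{i=1}^d(1-\alpha_iz)$ with all $\alpha_i\ne0$. The case $d=0$ is trivial.

A *run* is a finite integer sequence that starts with a nonzero entry and has no $d$ consecutive zeros. The nonzero entries of any sequence are covered by disjoint runs, each preceded by $d$ zeros. It therefore suffices to show that runs of length $k$ have energy at least $c_\theta k$.

Fix a compact interval $I\subset(0,\infty)$ that avoids the points $1/|\alpha_i|$. Countably many such intervals cover all but finitely many $\theta$. Constants below depend only on $\chi$ and $I$. For small $\varepsilon>0$, call a run of length $k$ *cheap for* $\theta\in I$ if $r=\chi_\theta e$ satisfies $|r_{0:k-1}|^2\le\varepsilon k$.

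*1) Cheap runs are large.* The Laurent coefficients of $1/\chi_\theta$ on the unit circle are bounded by $K\rho^{|j|}$ for some $\rho<1$, uniformly on $I$. Extend the run by zeros. Then $\chi_\theta e$ consists of $r_{0:k-1}$ and $d$ further entries of size at most $K\max_t|e_t|$. Invert $\chi_\theta$ and take the norm over $0\le t<k/2$:

$$\sqrt{k/(2d)}\le K\sqrt{\varepsilon k}+K\rho^{k/2}\max_t|e_t| .$$

For small $\varepsilon$, this gives $\max_t|e_t|\ge c\rho^{-k/2}$.

*2) Cheap runs are few.* Given $e_0,\dots,e_{t-1}$, choose by a fixed rule a $\hat\theta\in I$ that minimizes $|(\chi_{\hat\theta}e)_{t-d:t-1}|$. Put $\hat r=\chi_{\hat\theta}e$. The prediction $p_t:=e_t-\hat r_t$ depends only on the entries before time $t$.

The identity $\chi_\theta\hat r=\chi_{\hat\theta}r$ and the choice of $\hat\theta$ give

$$|\hat r_t|\le K\big(|\hat r_{t-d:t-1}|+|r_{t-d:t}|\big)\le K|r_{t-d:t}| .$$

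The integers $q_t:=e_t-\mathrm{round}(p_t)$ determine $e$ recursively, and $|q_t|\le2|\hat r_t|$. A run that is cheap for some $\theta$ thus has $\sum_{t<k}q_t^2\le K\varepsilon k$. With $\mu=\varepsilon^{-1/2}$, the number of such runs is at most

$$e^{\mu K\varepsilon k}\Big(\sum_{q\in\mathbb Z}e^{-\mu q^2}\Big)^k=:e^{\phi(\varepsilon)k},$$

and $\phi(\varepsilon)\to0$ as $\varepsilon\to0$.

*3) A cheap run nearly determines $\theta$.* Suppose $e$ is cheap for both $\theta$ and $\theta'$. The resultant identity gives polynomials $U,U'$ of bounded degree and with bounded coefficients such that

$$U\chi_\theta+U'\chi_{\theta'}=\prod_{i,j}(\theta\alpha_i-\theta'\alpha_j).$$

Apply both sides to $e$ at the time of its largest entry. By step 1, the product has modulus at most $K\sqrt k\rho^{k/2}$. Hence $\theta'$ lies within $Ke^{-ck}$ of one of the $d^2$ points $\theta\alpha_i/\alpha_j$. Here $c$ does not depend on $\varepsilon$.

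By steps 2 and 3, the parameters with a cheap run of length $k$ are covered by $d^2e^{\phi(\varepsilon)k}$ intervals of length $Ke^{-ck}$. Let $B_\varepsilon$ be the set of parameters for which this happens for infinitely many $k$. Then $B_\varepsilon$ has Hausdorff dimension at most $\phi(\varepsilon)/c$, so $\bigcap_\varepsilon B_\varepsilon$ has dimension zero.

If $\theta\notin B_\varepsilon$, all long runs have energy above $\varepsilon k$. The remaining runs have bounded length and energy at least $e_0^2\ge1$. ∎

**Theorem 3 (Generic stability).** *Let $\mathcal B(A,B,C,D)$ satisfy (1). Then $\mathcal B(\theta A,\theta B,C,D)$ is regular for all $\theta>0$ outside a set of Hausdorff dimension zero. The non-regular systems satisfying (1) form a Lebesgue null set, both among all $(A,B,C,D)$ and among those with $D=0$.*

*For every regular system, there are $c,K,\sigma_0>0$ such that the int-UIE has the following properties for every $x_0$ and every integer input.*

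*(a) For every noise sequence and every $T$,*

$$\#\{t\le T:\hat u_t\ne u_t\}\le K\Big(|x_0|^2+\sum_{t\le T+\nu}|v_t|^2\Big).$$

*(b) If $\sup_t|v_t|\le c$, then $\hat u_t=u_t$ for all $t\ge\ell+K|x_0|^2$.*

*(c) Under Assumption 2 with $\sigma\le\sigma_0$,*

$$\limsup_{t\to\infty}\ \sup_u\ \mathbb E|\hat u_t-u_t|^2\le e^{-c/\sigma^2}.$$

*Proof.* Multiplying trajectories by $\theta^t$ maps the original system to the scaled one, and it preserves the lag and (1). The residual map of the scaled system therefore has the same null space, on windows $e_{t-\ell:t}$, as $R(\theta z)$. So the two residuals have comparable norms, with constants that depend on $\theta$.

By (3), $F(\theta z)R(\theta z)=\chi_\theta(z)I$. An excursion of length $k$ has at least $k/\ell$ nonzero entries. Lemma 8, applied to each coordinate, now gives regularity.

The non-regular systems form a Borel set. By Fubini's theorem, its preimage under the scaling is null for almost every $\theta$. Each scaling is linear and invertible, so the set itself is null. The same argument applies with $D=0$.

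Now let $f(k)\ge c_0k$.

(a) By Lemma 3, each error time is the right end of an interval $J$ with $c_0|J|\le4\sum_{j\in J}|\eta_j|^2$. Choosing these intervals greedily from the right covers all error times up to $T$ by disjoint intervals. Summing and using Lemma 2(a) proves the claim.

(b) For small $c$, Lemmas 2(a) and 3 show that an error at time $t$ requires

$$c_0(t+1-s)/2\le K\sum_{j\ge s}a_j^2 .$$

This forces $s<\ell$ and $t+1-s\le K|x_0|^2$.

(c) Put $E_k:=|\eta_{t+1-k:t}|^2$. If an error has an excursion of length $k$, then $E_k\ge c_0k/4$. Solving $Re=r$ forward in time also gives $|\hat u_t-u_t|^2\le K^kE_k$.

Inequality (5) does not use rationality, and it gives $\mathbb Ee^{2\beta E_k}\le2^k\mathbb EW_{t+1-k}$. Since $x\le\beta^{-1}e^{2\beta x-\beta a}$ for $x\ge a$,

$$\mathbb E|\hat u_t-u_t|^2\le\beta^{-1}\sum_{k=1}^{t+1}\big(2Ke^{-\beta c_0/4}\big)^k\,\mathbb EW_{t+1-k}.$$

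For small $\sigma$, the last $\ell$ terms tend to zero and the others sum to at most $e^{-c/\sigma^2}$. ∎

**Remark 2.** Part (b) tolerates errors in the offline data when the signals are bounded. Suppose $|u_t|,|\tilde y_t|\le\kappa$. Solve (2) over $|w_t|\le\kappa$ with a matrix $\tilde\Pi$ satisfying $\|\tilde\Pi-\Pi\|\le\varepsilon$. The proof of Lemma 3 then gives $\sqrt{f(k)}\le2|\eta_{s:t}|+K\varepsilon\kappa\sqrt k$, where $k=t+1-s$. Hence (b) still holds when $\varepsilon\kappa$ is small enough.

## VI. EXAMPLES

For $y_t=u_t-au_{t-1}$ with $|a|\ge1$, no estimator converges for all real inputs. For integer inputs, Theorem 1 shows that a stable UIE exists unless $|a|$ is $1$ or a Pisot number. (A Pisot number is a real algebraic integer above $1$ whose other conjugates lie inside the unit circle.)

| Zero $a$ | Integer inputs, with no delay |
|---|---|
| $1$ or $2$ | No convergent UIE, even without noise |
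| $(1+\sqrt5)/2$ | No stable UIE, since the Fibonacci input has a decaying output |
| $\sqrt2$ or $\pi$ | Eventually exact under square-summable noise |
| $3/2$ | Asymptotic error probability at most $e^{-c/\sigma^2}$ for small $\sigma$ |
| Almost every $a$ | Asymptotic mean-square error at most $e^{-c/\sigma^2}$ for small $\sigma$ |

The obstruction depends on the zeros jointly. A single zero at $\sqrt2$ or at $-\sqrt2$ permits a stable UIE, but $y_t=u_t-2u_{t-2}$ has both and admits none.

Zeros on the unit circle are also covered. The system $y_t=5u_t-6u_{t-1}+5u_{t-2}$ has zeros $(3\pm4i)/5$, and Theorem 2(a) applies.

## VII. CONCLUSIONS

For integer inputs and square-summable noise, the minimum-phase condition for stable input reconstruction is replaced by the absence of Pisot zeros. One data-driven estimator attains this limit. It also tolerates small persistent noise for every rational system that admits a stable UIE, and for almost every left-invertible system.

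Two questions remain open. Persistent noise is not settled for systems without Pisot zeros that are neither rational nor regular. Also, (2) is an integer least-squares problem of growing size, and no bound on its computational cost is claimed.
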